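# Model-Checking Temporal Causal Models with Compact Equations and Binary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic CPLTL expresses counterfactual statements about temporal structural equation models. Its model-checking problem is known to be in P when every equation is tabulated over all variables, all delays equal one, and time is written in unary. In this paper we allow local tables or circuits, arbitrary unary delays, and binary time. We give an algorithm that runs in time $K\cdot N^{O(1)}$ on inputs of size $N$, where $K$ measures the memory of the feedback loops. In the original setting $K\le N$, and for recursive models $K=1$. A linear program on the dependency graph bounds the exponent of the running time. Under SETH, this exponent is optimal for every graph, up to an absolute additive constant. Finally, under an almost-everywhere non-uniform version of ETH, we show that a class of models is tractable exactly when its computations visit polynomially many states.

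## Introduction

Structural equation models describe how the variables of a system determine one another, and what would happen under an intervention (Pearl 2000; Halpern 2016). Gladyshev et al. (2025) gave these models a temporal reading, in which feedback loops are meaningful, and introduced the logic CPLTL for reasoning about them. Their main theorem states that CPLTL model-checking is in P.

However, this theorem depends on a generous input format. Each equation is tabulated over *all* variables, so a model with $n$ Boolean variables has size at least $2^n$, even if every variable has a single parent. Time is written in unary, so a late intervention requires a long formula. Some restriction is to be expected, because models with local equations can simulate linear bounded automata (Gladyshev, Alechina, and Logan 2026). The question is which restriction is needed.

In this paper we study the problem for equations given by circuits or by tables over their parents. Ranges are listed explicitly and delays are written in unary. The times and durations of interventions, the query time, and the repetition counts in the context are written in binary. We show that model-checking takes time $K\cdot N^{O(1)}$, where $N$ is the input size and $K$ depends only on the cycles of the model and the ranges of their variables. The original theorem is a special case.

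We then show that this bound has little room for improvement. Firstly, we associate with every dependency graph a fractional cycle packing number. When ranges are unrestricted, this number determines the exponent of the problem up to an absolute additive constant, assuming the Strong Exponential Time Hypothesis (SETH). Under the Exponential Time Hypothesis (ETH), it identifies all tractable classes of graphs. Secondly, under an almost-everywhere non-uniform version of ETH, we characterise all tractable classes of *models*: no restriction on the equations helps unless it keeps the number of visited states polynomial. Finally, any class in which computations can visit $2^n$ states at size $n^{O(1)}$, for every $n$, is PSPACE-complete under non-uniform reductions.

## Formal Background

In this section we recall the models and the logic of Gladyshev et al. (2025), and fix the input format. Logarithms are to base 2.

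### Temporal Structural Equation Models

Let $\mathcal U$ and $\mathcal V$ be finite sets of exogenous and endogenous variables. Each variable $X$ has a finite non-empty range $\mathcal R(X)$.

**Definition 1 (Model).** A model $\mathcal M$ gives each $Y\in\mathcal V$ a finite set $\mathcal D(Y)$ of *parents* $X^{-d}$, where $X\in\mathcal U\cup\mathcal V$ and $d\ge1$, and an equation
$$\mathcal F_Y:\prod_{X^{-d}\in\mathcal D(Y)}\mathcal R(X)\to\mathcal R(Y).$$
We write $d(Y)$ for the largest delay in $\mathcal D(Y)$, or $1$ if $Y$ has no parents, and put $\xi=\max_Y d(Y)$. The model is *1-step* if $\xi=1$.

The *dependency graph* is the directed multigraph on $\mathcal V$ with an edge $(X,Y,d)$ for each endogenous parent $X^{-d}\in\mathcal D(Y)$. A *cycle* is a simple directed cycle, possibly a self-loop. Its delay $d(\Gamma)$ is the sum of the delays of its edges. A model without cycles is *recursive*.

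A *context* $u$ is an infinite sequence of assignments to $\mathcal U$. An *intervention* is a finite list of clauses $Y[n,n']\leftarrow y$ with $n\in\mathbb N$ and $n\le n'\le\infty$. Such a clause is *active* from time $n$ to time $n'$. Clauses for the same variable have disjoint intervals. The interventions of Gladyshev et al. (2025) are those with $n=n'$.

**Definition 2 (Computation).** Given $\mathcal M$, $u$, an initial assignment $v$ and an intervention $int$, the computation $\mathcal C^{int}$ assigns to $Y$ at time $i$ the first applicable value among the following:

1. $y$, if a clause $Y[n,n']\leftarrow y$ is active at $i$;
2. the value of $Y$ in $v$, if $i=0$;
3. the value of $Y$ at time $i-1$, if $i<d(Y)$;
4. the result of $\mathcal F_Y$, where each parent $X^{-d}$ has the value of $X$ at time $i-d$.

We write $\mathcal C[i,j)$ for the word $\mathcal C(i)\cdots\mathcal C(j-1)$.

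### Causal Linear-time Temporal Logic

PLTL formulas are built from atoms $(X=x)$, with $X\in\mathcal V$, using $\neg$, $\wedge$, next $\bigcirc$, previous $\ominus$, until $\mathsf U$ and since $\mathsf S$. They have the usual non-strict semantics on infinite words, with $\ominus\psi$ false at time $0$. We use $\mathsf F\psi$ for $\top\,\mathsf U\,\psi$.

A CPLTL formula is a Boolean combination of formulas $[int]\psi$, where $\psi$ is in PLTL. The formula $[int]\psi$ holds at time $t$ iff $\psi$ holds at position $t$ of $\mathcal C^{int}$.

**Definition 3 (Model-checking).** An *instance* is a tuple $(\mathcal M,u,v,t,\varphi)$, and the problem is to decide whether the CPLTL formula $\varphi$ holds at time $t$. The encoding is as follows.

- Ranges are listed explicitly, and delays are in unary.
- The equations are either *tables*, with one row for each assignment to $\mathcal D(Y)$, or Boolean *circuits* operating on binary codes of values.
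- The context is written as $w_1^{e_1}\cdots w_q^{e_q}w_{q+1}^{\omega}$, with non-empty words $w_i$ and $e_i\ge1$. These $q+1$ factors are its *blocks*.
- The exponents $e_i$, the time $t$ and all endpoints of clauses are in binary.

We denote the length of the encoding by $N$.

Theorem 1 of Gladyshev et al. (2025) concerns tables with $\mathcal D(Y)=\{X^{-1}\mid X\in\mathcal U\cup\mathcal V\}$ for all $Y$, an explicitly listed ultimately periodic context, and unary numbers. Like that theorem, our algorithm ends with a call to a path checker.

**Lemma 1 (Markey 2002).** *Given finite words $x,y$ with $y$ non-empty, a position in $x$, and a PLTL formula $\psi$ with at most $h$ nested temporal operators, the truth of $\psi$ at that position of $xy^\omega$ can be decided in $O((|x|+(h+1)|y|)\cdot|\psi|)$ steps.*

## Feedback Memory of Causal Models

We use two measures of the amount of state in an instance. The first depends on the computations, and the second only on the graph and the ranges.

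**Definition 4 (Orbit size).** The *window* of $\mathcal C$ at time $i$ is $\mathcal C[i,i+\xi)$. The *orbit size* $W$ of an instance is the largest number of distinct windows in $\mathcal C^{int}$, over the interventions $int$ occurring in $\varphi$.

**Definition 5 (Memory).** A *cover* is a function $k:\mathcal V\to\mathbb N$ such that $\sum_{X\in\Gamma}k(X)\ge d(\Gamma)$ for every cycle $\Gamma$. The *memory* of $\mathcal M$ is
$$K=\min_{k\text{ a cover}}\ \prod_{X\in\mathcal V}|\mathcal R(X)|^{k(X)}.$$

Informally, a cycle of delay $d$ has $d$ values in transit, and a cover says at which variables to record them.

**Example 1 (Rocks).** In the "long" rock-throwing model of Gladyshev et al. (2025), two chains of Boolean variables represent the flights of two rocks. The only cycle is the self-loop that keeps the bottle broken. Tabulating over all variables takes space exponential in the flight times, but $K=2$.

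**Example 2 (Controller).** Suppose that every cycle passes through one Boolean variable and has delay at most $c\log N$. Then $K\le N^c$, however many variables lie on cycles.

To bound $K$ in terms of the graph, we pass to the dual problem. A *packing* gives each cycle a real weight $\lambda_\Gamma\ge0$. Its *value* is $\sum_\Gamma\lambda_\Gamma d(\Gamma)$, and the *load* of $X$ is $\ell(X)=\sum_{\Gamma\ni X}\lambda_\Gamma$.

**Definition 6 (Packing numbers).** For a dependency graph $G$, let $\alpha(G)$ be the largest value of a packing with $\ell(X)\le1$ for all $X$. Let $\tau(G)$ be the largest value of a packing with
$$\sum_{(X,d)\,:\,(X,Y,d)\in G}\ell(X)\le1\qquad\text{for every }Y.$$

Every variable on a cycle has an outgoing edge, so the constraints for $\tau$ also imply $\ell(X)\le1$. Hence $\tau\le\alpha$. Both numbers are $0$ for recursive models. For the complete graph with self-loops and unit delays, the value of a packing is $\sum_X\ell(X)$, so $\tau=1$ and $\alpha=|\mathcal V|$.

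The next two lemmas use the following construction. Let $k$ be a cover, where for the moment we allow non-negative real values. Give each edge $(X,Y,d)$ the weight $d-k(X)$. No cycle has positive weight. So the largest weight $b(Y)$ of a possibly empty walk ending in $Y$ is attained by a simple path. Putting $a=b-k$, we have
$$0\le b(X)\le(|\mathcal V|-1)\xi,\qquad b(Y)-d\ge a(X)\ \text{ for every edge }(X,Y,d).\tag{1}$$

**Lemma 2.** *The number $\log K$ is the largest value of a packing with $\ell(X)\le\log|\mathcal R(X)|$ for all $X$.*

*Proof.* By linear programming duality, this largest value equals the least cost $\sum_Xk(X)\log|\mathcal R(X)|$ of a real cover. It remains to round an optimal real cover $k$. Take $a,b$ as in (1), choose $\eta$ uniformly in $[0,1)$, and let
$$k_\eta(X)=\lfloor b(X)+\eta\rfloor-\lfloor a(X)+\eta\rfloor\ge0.$$
Delays are integers, so (1) gives $\lfloor b(Y)+\eta\rfloor-\lfloor a(X)+\eta\rfloor\ge d$ for every edge. Summing along a cycle shows that $k_\eta$ is a cover. The expectation of $k_\eta(X)$ is $k(X)$, so some $k_\eta$ costs no more than $k$. ∎

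**Corollary 1.** *If the largest range has size $r$, then $K\le r^{\alpha(G)}$. If the equations are tables, then $K\le N^{\tau(G)}$.*

*Proof.* The case $r=1$ is trivial. Otherwise, take an optimal packing from Lemma 2. Divided by $\log r$, it is feasible for $\alpha$. The table of $Y$ has at most $N$ rows, so the numbers $\log|\mathcal R(X)|$, summed over the edges into $Y$, total at most $\log N$. Hence the packing divided by $\log N$ is feasible for $\tau$. ∎

**Epochs.** Fix an instance and one of its interventions, and write $\mathcal C=\mathcal C^{int}$. The *break points* are:

- the times $s,s+1,\dots,s+\xi$, for each time $s$ at which a block starts;
- the times $n$ and, if finite, $n'+1$, for each clause;
- the times $t$ and $t+1$.

They divide $\mathbb N$ into $O(N^2)$ intervals $[s,s')$, which we call *epochs*. The last epoch is infinite.

An epoch with more than one element is *regular*. In a regular epoch, $s\ge\xi$, the set of active clauses is constant, and $[s-\xi,s')$ lies within a single block. Let $m\le N$ be the length of the word repeated in that block. The *state* at a time $i$ of the epoch is
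$$S(i)=\bigl(\mathcal C[i-\xi,i),\ i\bmod m\bigr).$$
Within the epoch, $S(i)$ determines $\mathcal C(i)$ and $S(i+1)$. So the states are distinct until the first repetition, and no new state appears afterwards.

**Lemma 3.** *A regular epoch has at most $mK+2|\mathcal V|\xi$ distinct states. Consequently $W\le K\cdot N^{O(1)}$.*

*Proof.* We may assume that the epoch is infinite, since prolonging its block and its active clauses can only add states. Let $B=|\mathcal V|\xi$. Every cycle has delay at most $B$, so there is an optimal cover with $k\le B$. Take $a,b$ as in (1). They are integer-valued, and $a\ge-B$.

For each time $i\in[s+B,\,s+B+mK]$, record $i\bmod m$ and the values
$$\mathcal C(i+z)|_X\qquad(X\in\mathcal V,\ a(X)\le z<b(X)).$$
There are at most $mK$ possible records, so two times $i<j$ have the same record. We claim that
$$\mathcal C(i+z)|_Y=\mathcal C(j+z)|_Y\qquad\text{for all }Y\text{ and all }z\ge a(Y).$$

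We use induction on $z$. If $z<b(Y)$, the two values are part of the record. Suppose $z\ge b(Y)$. If a clause for $Y$ is active, it gives the same value at both times. Otherwise both values are computed by $\mathcal F_Y$. The exogenous parents agree because $i\equiv j\pmod m$. For an endogenous parent $X^{-d}$, inequality (1) gives $a(X)\le z-d<z$, so the induction hypothesis applies. This proves the claim.

Since $a\le b\le B-\xi$, it follows that $S(i+B)=S(j+B)$. Thus there are at most $j+B-s\le mK+2B$ states.

Finally, charge each window $\mathcal C[i-\xi,i)$ to the epoch containing $i$. A singleton epoch contributes at most one window, and a regular epoch contributes at most one per state. Summing over the epochs gives the bound on $W$. ∎

## Model-Checking

Our procedure has two stages. The first simulates each epoch until a state repeats, and represents the remainder by a power with a binary exponent. The second replaces these exponents by small ones that the formula cannot distinguish from them. Neither stage needs to compute a cover.

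```
Algorithm 1: Compressed computation for one intervention

1  for each epoch [s, s'), in increasing order:
2      compute C(s), C(s+1), ... until the epoch ends
           or S(i) = S(j) for some s ≤ i < j < s'
3      if the epoch has ended: output C[s, s')
4      else:
5          x ← C[s, i);  y ← C[i, j)
6          if s' = ∞: output x y^ω
7          else:
8              e ← floor((s' − i) / |y|)
9              z ← the prefix of y of length (s' − i) mod |y|
10             output x y^e z, with e in binary
```

The second stage rests on a stuttering property. Results of this kind are due to Kučera and Strejček (2005) for future operators, and to Demri, Dhar, and Sangnier (2015) with past operators. We include a proof of the version we need.

**Lemma 4 (Stuttering).** *Let $\psi$ have at most $h$ nested temporal operators. Let $x,y$ be finite words with $y$ non-empty, and let $z$ be infinite. At each position of $x$, and at each position of $z$, the truth value of $\psi$ in $xy^ez$ is the same for all $e\ge2h$.*

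*Proof.* We show by induction on $\psi$ that there are binary words $x',y',z'$, with $|x'|=|x|+h|y|$ and $|y'|=|y|$, such that for every $e\ge0$ the truth values of $\psi$ along $xy^{e+2h}z$ form the word $x'y'^ez'$. This implies the lemma.

The statement for $h$ implies the statement for $h+1$, by moving one copy of $y'$ into each of $x'$ and $z'$. It holds for atoms, and Boolean connectives preserve it.

Now let $\psi$ be obtained by applying a temporal operator. By the hypothesis for $h-1$, the truth values of its arguments together form a word $\hat x\hat y^{e+2}\hat z$. The operator can be evaluated by a scan that carries one bit, moving rightwards for past operators and leftwards for future operators. For $\bigcirc$ and $\ominus$, the carried bit is the last argument value read. For $\mathsf U$ and $\mathsf S$, a letter $(p,q)$ changes the bit $c$ to $q\vee(p\wedge c)$.

The bit with which the scan enters the copies of $\hat y$ is determined by $\hat x$ or by $\hat z$, so it does not depend on $e$. Every letter acts on the bit as a constant or as the identity, and hence so does $\hat y$. The bit is therefore the same after any positive number of copies. Thus all copies except the first one scanned receive the same output, and the outputs on $\hat x$ and $\hat z$ do not depend on $e$. Absorbing the two outermost copies into $x'$ and $z'$ completes the induction. ∎

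We can now prove the main result.

**Theorem 1.** *CPLTL model-checking, with inputs encoded as in Definition 3, can be solved in time $W\cdot N^{O(1)}$, and hence in time $K\cdot N^{O(1)}$. In particular, for a model with dependency graph $G$ and ranges of size at most $r$, it can be solved in time*

- *$N^{\tau(G)+O(1)}$ if the equations are tables;*
- *$r^{\alpha(G)}N^{O(1)}\le N^{\alpha(G)+O(1)}$ if the equations are circuits.*

*All implicit constants are absolute.*

*Proof.* It suffices to evaluate each of the at most $N$ subformulas $[int]\psi$. Run Algorithm 1 for $int$, storing the states of the current epoch in a trie. A regular epoch has at most $mW$ states, so at most $NW$ steps are simulated in any epoch. Each step takes time $N^{O(1)}$. The at most $\xi$ earlier assignments needed at the start of an epoch are read from the previous output by binary arithmetic. Since states evolve deterministically within an epoch, the output represents $\mathcal C^{int}$.

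Let $h\le N$ be the temporal nesting depth of $\psi$. The time $t$ forms a singleton epoch, so it lies outside every power. Replace each finite exponent $e>2h$ by $2h$, one at a time, keeping track of the position corresponding to $t$. By Lemma 4, the truth value of $\psi$ at this position is unchanged.

The result is an ultimately periodic word whose prefix and loop have total length $W\cdot N^{O(1)}$. We write it out and apply Lemma 1. This proves the first bound. The others follow from Lemma 3 and Corollary 1. ∎

In the setting of Gladyshev et al. (2025), the graph is complete and $\tau=1$. So their theorem follows, and it remains true with binary time and with interventions of exponential duration. Theorem 1 also gives polynomial time for all recursive models and for Examples 1 and 2. For recursive models the problem is P-complete, because a Boolean circuit is a recursive 1-step model whose gates settle within $|\mathcal V|$ steps.

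Delays, unlike the other numbers, must stay in unary unless $\mathrm P=\mathrm{NP}$.

**Observation 1.** *With binary delays, model-checking is NP-hard even for recursive Boolean models.*

To see this, take a Subset Sum instance with positive numbers $a_1,\dots,a_n$ and target $c$. Let $X_0:=0$ and $X_i:=X_{i-1}^{-1}\vee X_{i-1}^{-(a_i+1)}$, with all variables initially $0$. Intervene to set $X_0=1$ at time $\xi$ only. Then $X_n=1$ at time $\xi+n+c$ iff some subset of the $a_i$ sums to $c$.

## Tractable Dependency Graphs

We now show that the packing numbers give the right exponents. We use two standard hypotheses (Impagliazzo and Paturi 2001). ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH implies that, for every $\varepsilon>0$, satisfiability of a CNF $\theta$ on $n$ variables cannot be decided in time $2^{(1-\varepsilon)n}|\theta|^{O(1)}$.

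In this section $\gamma(G)$ denotes $\tau(G)$ when equations are tables, and $\alpha(G)$ when they are circuits.

**Lemma 5.** *Fix $G$ with $\gamma=\gamma(G)>0$. From a propositional formula $\theta$ on $n$ variables, one can construct in time $2^{n/\gamma}|\theta|^{O(1)}$ an instance with dependency graph $G$ that is true iff $\theta$ is satisfiable. The instance has no exogenous variables, and its formula is $[int]\mathsf F\chi$, where the only temporal operator in $\chi$ is $\bigcirc$.*

*Proof.* Constants in this proof may depend on $G$. Fix a rational optimal packing $\lambda$, and consider only the cycles of positive weight. We will circulate $d(\Gamma)$ counters around each cycle $\Gamma$.

*The counters.* Let $n_\Gamma=\lceil\lambda_\Gamma n/\gamma\rceil$, and let $L$ be the least common multiple of the numbers $d(\Gamma)$. For $0\le j<d(\Gamma)$, choose pairwise distinct primes with
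$$L\,2^{n_\Gamma}<p_{\Gamma,j}=O(2^{n_\Gamma}).$$
Only constantly many primes are needed, so they exist by Bertrand's postulate. A sieve finds them within the time bound. Define
$$A_\Gamma=\{(j,z)\mid0\le j<d(\Gamma),\ z\in\mathbb Z_{p_{\Gamma,j}}\},\qquad\pi_\Gamma(j,z)=(j,z+1).$$

*The model.* Let $\mathcal R(X)=\prod_{\Gamma\ni X}A_\Gamma$, where an empty product is a singleton. Choose a base variable $X_\Gamma$ on each cycle. If $(X,Y,d)$ is an edge of $\Gamma$, the equation for $Y$ copies the $\Gamma$-component of $X^{-d}$, and applies $\pi_\Gamma$ to it if $Y=X_\Gamma$.

We have $|\mathcal R(X)|=O(2^{\ell(X)n/\gamma})=O(2^{n/\gamma})$, and the equations have circuits of size $n^{O(1)}$. In the case of tables, the constraints defining $\tau$ ensure that each table has $O(2^{n/\gamma})$ rows.

*The computation.* For $i\in\mathbb Z$, put $j=i\bmod d(\Gamma)$ and
$$f_\Gamma(i)=\bigl(j,\ \lfloor i/d(\Gamma)\rfloor\bmod p_{\Gamma,j}\bigr).$$
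Let $o_\Gamma(X)\in[0,d(\Gamma))$ be the delay from $X_\Gamma$ to $X$ along $\Gamma$. Consider the sequence in which the $\Gamma$-component of $X$ at time $i$ is $f_\Gamma(i-o_\Gamma(X))$. Since $f_\Gamma(i+d(\Gamma))=\pi_\Gamma(f_\Gamma(i))$, this sequence satisfies all the equations. Let $int$ impose its values at times $0,\dots,\xi-1$. Then the sequence is $\mathcal C^{int}$.

*The formula.* Since $\sum_\Gamma d(\Gamma)n_\Gamma\ge n$, we can assign to each variable of $\theta$ its own triple $(\Gamma,j,c)$ with $0\le c<n_\Gamma$. Replace that variable by
$$\bigcirc^j\bigvee_x(X_\Gamma=x),$$
where $x$ ranges over the values whose $\Gamma$-component is $(j,z)$ with bit $c$ of $z$ equal to $1$. Call the result $\chi$, and evaluate $[int]\mathsf F\chi$ at time $0$. The construction meets the time bound.

If $\chi$ ever holds, the truth values of the substituted formulas satisfy $\theta$. Conversely, at time $hL$ the formula for $(\Gamma,j,c)$ reads bit $c$ of $hL/d(\Gamma)\bmod p_{\Gamma,j}$. The primes are distinct and exceed $L$. By the Chinese Remainder Theorem, a suitable $h\ge0$ gives these residues any prescribed values. Hence every truth assignment is read at some time. ∎

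The ignored parents in this construction are not important. Add a value $\bot$ to every range, and let an equation return $\bot$ whenever some parent is $\bot$. Then every edge is a real dependency, the computation is unchanged, and the size bound still holds.

**Theorem 2.** *For either representation of equations, with no restriction on ranges, the following hold.*

1. *Assume SETH. For every graph $G$ with $\gamma(G)>1$ and every $\varepsilon>0$, instances with dependency graph $G$ cannot be decided in time $O(N^{\gamma(G)-\varepsilon})$.*
2. *Assume ETH. For every class $\mathfrak G$ of graphs, instances with dependency graph in $\mathfrak G$ can be decided in polynomial time iff $\gamma$ is bounded on $\mathfrak G$.*

*Proof.* For the first part, we may assume $\gamma-\varepsilon\ge1$. Together with Lemma 5, such an algorithm would decide satisfiability in time $2^{(1-\varepsilon/\gamma)n}|\theta|^{O(1)}$.

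For the second part, bounded $\gamma$ suffices by Theorem 1. Suppose that $\gamma$ is unbounded and that an algorithm runs in time $O(N^c)$, with $c\ge1$. Given $\delta>0$, fix $G\in\mathfrak G$ with $\gamma(G)>c/\delta$. Lemma 5 then gives an algorithm for 3-SAT running in time $O(2^{\delta n})$, contrary to ETH. ∎

The construction also explains why we handle delays directly.

**Observation 2.** *For every fixed $d$, there are models with one variable $X$, one parent $X^{-d}$ and an arbitrarily large table of $r$ rows, for which every equivalent 1-step model has $\Omega(r^d)$ complete assignments.*

Here an equivalent model has no exogenous variables and reproduces the values of $X$ under every intervention on $X$. In Lemma 5, a self-loop of delay $d$ gives a computation with least period $d\prod_jp_{\Gamma,j}=\Omega(r^d)$. The eventual period of a 1-step model without exogenous variables is at most its number of assignments. So the elimination of delays in Gladyshev et al. (2025) cannot have polynomial cost if its input is measured by local tables and its output is tabulated over all variables.

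## Tractable Classes of Models

A graph with a large packing number may still carry easy models. One might hope, for example, that linear equations allow us to answer queries without traversing a long orbit. In this section we show that the logic can exploit *any* long orbit, whatever the equations are. The idea is that a formula can hash the current window.

Describe a window by the truth values of the at most $N^2$ formulas $\bigcirc^j(X=x)$ with $0\le j<\xi$. Distinct windows have distinct descriptions. A *hash of length $l$* is an affine map over $\mathbb F_2$ from descriptions to $\mathbb F_2^{\,l}$.

**Lemma 6.** *Each bit of a hash of the current window is defined by a PLTL formula of size $N^{O(1)}$. A uniformly random hash takes uniform, pairwise independent values on distinct windows. On a set of $w$ distinct windows, it misses a given value with probability at most $2^l/w$.*

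*Proof.* By repeated halving, the parity of $A$ inputs has a Boolean formula of size $O(A^2)$. For distinct descriptions $x,x'$, a uniform matrix $Q$ and a uniform vector $c$, the vectors $Qx+c$ and $Q(x'-x)$ are uniform and independent. This gives pairwise independence. The number of windows with a given hash value therefore has mean $\mu=w/2^l$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu$. ∎

An arbitrary class need not be computable, and may have long orbits only at rare input sizes. We therefore need a stronger hypothesis than ETH. *Almost-everywhere non-uniform ETH* states that there is $\delta>0$ such that, for all sufficiently large $n$, 3-SAT on $n$ variables has no Boolean circuit of size at most $2^{\delta n}$.

**Theorem 3.** *Assume almost-everywhere non-uniform ETH, and let $\mathfrak M$ be any class of encoded models. Instances with models in $\mathfrak M$ can be decided in polynomial time iff their orbit size is bounded by a polynomial in $N$.*

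*Proof.* Sufficiency follows from Theorem 1. For necessity, suppose that there is a polynomial-time algorithm, but that for every $c$ infinitely many instances have $W\ge N^c$. Take such an instance and an intervention $int$ attaining $W$. Put $n=\lfloor\log W\rfloor-1$, so that $N\le2^{(n+2)/c}$.

Choose $n+1$ independent random hashes of length $n$. By Lemma 6, a given vector is missed by all of them on the windows of $\mathcal C^{int}$ with probability at most $2^{-(n+1)}$. A union bound lets us fix hashes $H_1,\dots,H_{n+1}$ that together attain every vector of $\mathbb F_2^n$.

For a 3-CNF $\theta$ on $n$ variables, let $\theta(H_j)$ be the result of replacing its variables by the formulas for the bits of $H_j$. Then $\theta$ is satisfiable iff
$$[int]\,\mathsf F\bigvee_{j=1}^{n+1}\theta(H_j)$$
holds at time $0$, with the same model, context and initial assignment.

Everything except $\theta$ can be built into a circuit. Composing with the assumed algorithm gives a circuit for 3-SAT on $n$ variables of size $(Nn)^{c_0}$, where $c_0$ does not depend on $c$. For $c>2c_0/\delta$, this size is at most $2^{\delta n}$ for infinitely many $n$, a contradiction. ∎

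Exponentially long orbits give more. We have no control over the order in which windows appear, but rare hash values can serve as markers that organise the computation into a tree.

**Theorem 4.** *CPLTL model-checking is in PSPACE. Suppose that, for every $n$, there is an instance of size $n^{O(1)}$ with model in $\mathfrak M$ and $W\ge2^n$. Then model-checking over $\mathfrak M$ is PSPACE-hard under non-uniform polynomial-time many-one reductions.*

*Proof.* Each $\mathcal C^{int}$ is the run of a finite-state system with configurations of polynomial length and polynomial-time transitions. A configuration stores the last $\xi$ assignments, a clock that stops at the last break point, and the phase of the last block. Mark time $t$ by a fresh atom. Membership in PSPACE then follows from the standard procedure that checks a PLTL formula while generating the run on the fly (Sistla and Clarke 1985; Lichtenstein, Pnueli, and Zuck 1985).

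For hardness, let $\Theta=Q_1z_1\cdots Q_nz_n\,\theta$ be a quantified Boolean formula. By adding dummy quantifiers, we may assume that $n$ is large and depends only on the input length. Take an instance of size $N=n^{O(1)}$ with $W\ge2^{n^3}$, and an intervention $int$ attaining $W$.

Some regular epoch contributes $\Omega(W/N^2)$ windows. Its states are distinct until the first repetition, and a window belongs to at most $N$ states. Hence there is an interval $[s_0,s_0+P)$, with $P=\Omega(W/N^2)$, in which each window occurs at most $N$ times. The time $s_0$ is the start of that epoch minus $\xi$, so it has $N^{O(1)}$ bits.

*Markers.* Let $g$ be the least power of two with $g\ge2^{n+6}N$. Put $L_j=g^{3(n+1-j)}$ for $1\le j\le n+1$, and for $j\le n$ put
$$p_j=g/L_j,\qquad\Delta_j=\sum_{j<j'\le n}3L_{j'}\le4L_{j+1}.$$
Since $L_1=2^{O(n^2)}$, we have $P\ge4L_1$.

For each level $j\le n$, independently choose a random hash of length $\log(1/p_j)$. Let $M_j^0$ and $M_j^1$ say that the hash of the current window is all zeros and all ones, respectively. We call these mutually exclusive events the *0-mark* and the *1-mark*. Define
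$$Z_j=(\neg M_j^0)\,\mathsf S\,M_j^1,\qquad \mathit{Fall}_j=\neg Z_j\wedge\ominus Z_j,\qquad \mathit{Rise}_j=Z_j\wedge\ominus\neg Z_j.$$
Thus $Z_j$ becomes true at a 1-mark, becomes false at a 0-mark, and otherwise keeps its value.

Call a time $i$ *good for level $j$* if both of the following hold.

(a) The three consecutive intervals of length $L_j$ starting at $i$ contain a 1-mark, a 0-mark and a 1-mark of level $j$, respectively.

(b) No level-$j$ mark in $[i,i+3L_j)$ is followed within $\Delta_j$ steps by the opposite mark.

For a good time $i$, let $i_0$ be the first time at or after $i$ satisfying $\mathit{Fall}_j$. Let $i_1$ be the first time after $i_0$ satisfying $\mathit{Rise}_j$. By (a), both exist and are less than $i+3L_j$. They carry a 0-mark and a 1-mark, respectively. So (b) gives
$$Z_j\text{ has value }c\text{ throughout }[i_c,\,i_c+\Delta_j]\qquad(c=0,1).\tag{2}$$

*The tree.* Start with $s_0$ at level $1$, and give each good node $i$ at level $j\le n$ the children $i_0$ and $i_1$. We show that, for some choice of hashes, all nodes at levels $1,\dots,n$ are good.

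The existence and the time of a node at level $j$ depend only on the hashes of earlier levels. Condition on those hashes. Each interval in (a) lies within $[s_0,s_0+4L_1)$, so it contains at least $L_j/N$ distinct windows. By Lemma 6, (a) fails with probability at most $3N/g$.

Equal windows never have opposite marks, and distinct windows have them with probability $2p_j^2$. So (b) fails with probability at most
$$3L_j\cdot4L_{j+1}\cdot2p_j^2=24/g.$$
There are fewer than $2^n$ nodes to consider, and $2^n\cdot27N/g<1/2$. We may therefore fix hashes for which the tree is complete. This choice does not depend on $\Theta$.

Every leaf below a child $i_c$ of a level-$j$ node lies in $[i_c,i_c+\Delta_j]$. By (2), at the leaf reached by the choices $c_1,\dots,c_n$, each $Z_j$ has value $c_j$.

*The formula.* Define
$$E_j(\chi)=\neg \mathit{Fall}_j\ \mathsf U\ \Bigl(\mathit{Fall}_j\wedge\bigl(\neg \mathit{Rise}_j\ \mathsf U\ ((\mathit{Fall}_j\vee \mathit{Rise}_j)\wedge\chi)\bigr)\Bigr).$$
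At a node $i$ of level $j$, the outer until can only be fulfilled at $i_0$. The inner one can then only be fulfilled at a time in $[i_0,i_1]$ where $Z_j$ changes, that is, at $i_0$ or $i_1$. So $E_j(\chi)$ holds at $i$ iff $\chi$ holds at one of its two children.

Put $\Phi_{n+1}=\theta(Z_1,\dots,Z_n)$. Let $\Phi_j=E_j(\Phi_{j+1})$ if $Q_j=\exists$, and $\Phi_j=\neg E_j(\neg\Phi_{j+1})$ if $Q_j=\forall$. By induction from the leaves, $[int]\Phi_1$ holds at time $s_0$ iff $\Theta$ is true.

Each $\Phi_j$ contains $\Phi_{j+1}$ once, and each hash has length $O(n^2)$. So the formula has polynomial size. The advice consists of the chosen instance, $int$, $s_0$ and the hashes. ∎

**Example 3 (Rings).** Consider Boolean 1-step models in which every variable copies a single parent. Take disjoint rings whose lengths are the first $n$ primes, with a single $1$ in each ring. The size is polynomial in $n$, and $W\ge2^n$. So Theorem 4 applies to this class, although in these computations the value of a variable at any time can be found by one division.

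## Related Work

Our starting point is the polynomial-time theorem of Gladyshev et al. (2025). Their algorithm also detects a loop and then calls Markey's path checker. Gladyshev, Alechina, and Logan (2026) use equations over local sets of parents to simulate linear bounded automata. Their results concern expressive power, and do not classify the tractable cases.

Path checking on explicitly given words is in NC (Kuhtz and Finkbeiner 2012; Bundala and Ouaknine 2014). These results start from the word, which in our setting may be exponentially longer than the input. Markey and Schnoebelen (2003) prove that LTL checking on grammar-compressed words is PSPACE-complete. Evaluating quantifiers by nested untils, on a word designed for the purpose, is a familiar technique in that area. In Theorem 4 the word is not designed by the reduction.

The closest predecessor of our memory bound is due to Gadouleau (2015). For autonomous 1-step networks with a common alphabet of size $r$, he shows that the largest number of periodic points permitted by a graph is $r^\alpha$, where $\alpha$ is the largest number of vertices covered by disjoint cycles. Lemmas 2 and 3 give a corresponding bound on orbits with delays, unequal ranges, contexts and interventions. The potentials in (1) are in the spirit of circuit retiming (Leiserson and Saxe 1991). The use of a linear program and a matching product construction to account for table sizes follows the join bounds of Atserias, Grohe, and Marx (2013). Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer (1973).

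Ríos-Wilson and Theyssier (2022) compare the dynamical and computational complexity of automata networks. They observe that polynomial bounds on both periods and transients limit the complexity of predicting the state of a node. They also point out that long periods alone do not make prediction hard, as linear networks show. Under their respective assumptions, Theorems 3 and 4 show that long orbits do force hardness for temporal-logic queries. The probabilistic part of Lemma 6 is standard universal hashing (Carter and Wegman 1979; Sipser 1983).

## Discussion

We have extended polynomial-time CPLTL model-checking to all models with polynomial feedback memory, allowing compact equations, unary delays and binary time. Under the stated hypotheses, packing numbers characterise the tractable classes of graphs, and orbit size characterises the tractable classes of models.

Several questions remain. Firstly, the exponents in Theorems 1 and 2 differ by an absolute additive constant, which we have not tried to minimise. Secondly, Theorem 2 lets ranges grow. Theorem 3 covers Boolean models, but its criterion refers to their computations, and we do not have a purely graph-theoretic criterion for that case. Finally, it would be useful to know for which classes the hashes in Theorems 3 and 4 can be constructed deterministically.
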